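\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\osc}{osc}

\title{The Exact Error Exponent of Probabilistic Structure Estimation\\ in Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reinforcement learning (RL) agent can afford to be myopic when its actions have no effect on state transitions. The RLAPSE framework of Epperlein et al.\ checks this condition with a likelihood-ratio (LR) test. Its guarantees rest on a lower bound for the rate at which the Type~2 error decays under one fixed exploring policy. In this work, we determine that rate exactly. We do so for every finite Markov decision process, both for a fixed policy and in the worst case over all history-dependent learners that keep exploring. We derive an explicit bound on the rate with best possible constants. It is linear, where the earlier bound is quadratic, in the exploration probability and in the stationary probabilities, and it does not involve the smallest transition probability. We then show that the LR test can be suboptimal, and that one extra term makes it optimal among all sequential tests. A finite-time bound allows exploration to vanish, and shows that a finite mean detection time in every communicating controlled environment needs exactly a superlogarithmic amount of it. On the broker example of Epperlein et al., the guaranteed rate rises from $1.5\cdot10^{-11}$ to $2.0\cdot10^{-3}$, which is within a factor of two of the true rate.
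\end{abstract}

\section{Introduction}\label{sec:intro}
Reinforcement learning (RL) is often deployed in markets, transport networks and recommendation systems, where the other participants do not disclose how they behave. The designer then has to decide whether the agent should plan ahead. If its actions leave future states untouched, a contextual bandit algorithm is enough and learns quickly. If they do not, the same algorithm may lose a fixed amount of reward per step forever.

Epperlein, Overko, Zhuk, King, Bouneffouf, Cullen and Shorten~\cite{rlapse} proposed to let the data decide. Their framework, RLAPSE, uses an \emph{orchestrator} that runs a likelihood-ratio (LR) test and selects a myopic or a far-sighted algorithm accordingly. The costly mistake is the Type~2 error, in which the influence of the actions goes unnoticed. Their main theorem states that the probability of this error decays exponentially, and bounds the rate from below. It leaves open what the rate is, whether another test does better, and what happens when the policy changes during learning.

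Their example of a broker shows why these questions matter. The broker buys from one of two suppliers, and one supplier may be adjusting its price in response. For this four-state problem the known bound on the rate is about $1.5\cdot 10^{-11}$, which corresponds to a time scale of tens of billions of purchases. It also assumes that the broker never revises its policy. We show that the correct time scale lies between $250$ and $492$ purchases, and that the upper figure holds however the broker learns, provided that it keeps exploring.

\subsection{Paper structure}
Section~\ref{sec:primer} recalls the testing problem and the known bound. Section~\ref{sec:learners} introduces the learners that we allow and discusses earlier work. Section~\ref{sec:results} states the exact rate, the explicit bound, the optimal test and the consequences for regret. Section~\ref{sec:eval} evaluates the results on examples, and Section~\ref{sec:conc} concludes. The longer proofs are in the appendix.

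\section{Primer on structure estimation}\label{sec:primer}
\subsection{Uncontrolled and controlled MDPs}
Consider a Markov decision process (MDP) with $N\ge2$ states and $A\ge2$ actions. If action $A_t=a$ is taken in state $S_t=s$, then $S_{t+1}$ has distribution $P_{sa}$, whatever the earlier history. The MDP is \emph{uncontrolled} if $P_{sa}$ does not depend on $a$, and \emph{controlled} otherwise. It is \emph{communicating} if every state can be reached from every other under some sequence of actions. A stationary policy $\pi$ assigns a distribution $\pi_s$ over actions to each state, and induces the transition matrix $P_\pi(s,j)=\sum_a\pi_s(a)P_{sa}(j)$.

The initial distribution $\varpi$ is uniform in~\cite{rlapse}. We assume only that it has full support. Our upper bounds on error probabilities hold for every $\varpi$.

\subsection{The LR test}
Let $m_T(s,a,j)$ be the number of $t\in\{0,\dots,T-1\}$ with $(S_t,A_t,S_{t+1})=(s,a,j)$. Put $n_T(s,a)=\sum_jm_T(s,a,j)$ and $n_T(s)=\sum_an_T(s,a)$, and define
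\[
\widehat P_{sa}(j)=\frac{m_T(s,a,j)}{n_T(s,a)},\qquad
\widehat Q_s(j)=\frac{\sum_am_T(s,a,j)}{n_T(s)},\qquad
\widehat\sigma_s(a)=\frac{n_T(s,a)}{n_T(s)} .
\]
Write $D$ for relative entropy. The LR statistic for the null hypothesis that the MDP is uncontrolled is
\begin{equation}\label{eq:L}
L_T=2\sum_{s,a}n_T(s,a)\,D(\widehat P_{sa}\|\widehat Q_s).
\end{equation}
Here and below, terms with zero weight are omitted. After a burn-in time $T_0\ge1$, the test accepts the null at time $t$ if $L_t\le c_t$. In~\cite{rlapse}, $c_t$ is a constant $\chi^2$ quantile. The probability of a Type~2 error and its decay rate are
\begin{equation}\label{eq:beta}
\beta(T)=\P(L_t\le c_t\text{ for all }T_0\le t\le T),\qquad
\kappa^*=\liminf_{T\to\infty}-\frac1T\ln\beta(T).
\end{equation}

Suppose that a fixed policy $\pi$ with $\pi_s(a)\ge\eps/A$ is used, and that $P_\pi$ is irreducible. Theorem~4 of~\cite{rlapse} states that
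\begin{equation}\label{eq:old}
\kappa^*\ \ge\ \frac{\eps^2\theta^2P_{\min}^2\,\underline w^2}{1152\,A^2}\,
\min\Big\{\frac1{AN},\frac{(1-\tau_1)^2}{4}\Big\}.
\end{equation}
Here $\theta=\max_{s,j,a,b}|P_{sa}(j)-P_{sb}(j)|$, $P_{\min}$ is the least nonzero transition probability, and $\underline w$ is the least entry of the stationary distribution $w_\pi$ of $P_\pi$. The ergodicity coefficient $\tau_1$ is the largest total variation distance between two rows of $P_\pi$.

\section{Structure estimation with adaptive learners}\label{sec:learners}
Under a learning algorithm, the state--action process is in general not a Markov chain. We therefore describe a learner only through the action distributions that it may use. Let $\F_t$ be generated by $(S_0,A_0,\dots,A_{t-1},S_t)$, and let $p_t=\P(A_t=\cdot\mid\F_t)$. Let $\Delta$ be the set of distributions over actions, and put $\Delta_\eps=\{p\in\Delta:p(a)\ge\eps/A\text{ for all }a\}$ for $\eps\in(0,1]$.

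\begin{definition}
Let $\Pi=\prod_s\Pi_s$, where each $\Pi_s\subseteq\Delta$ is nonempty, compact and convex. A \textbf{$\Pi$-learner} is any rule for choosing actions such that $p_t\in\Pi_{S_t}$ almost surely for all $t$. We say that $\Pi$ has \textbf{floor} $\eps$ if $\Pi_s\subseteq\Delta_\eps$ for all $s$. The supremum over all $\Pi$-learners is written $\sup_\Pi$.
\end{definition}

By convexity, this also covers learners with private randomness. Three cases are of interest:
\begin{enumerate}[nosep]
\item $\Pi=\{\pi\}$ is the fixed policy of~\eqref{eq:old};
\item $\Pi^\eps=\Delta_\eps^N$ contains every $\eps$-greedy algorithm, and every orchestrator that switches between such algorithms; and
\item $\Delta^N$ contains all learners.
\end{enumerate}

\subsection{Related work}
We know of no improvement of~\eqref{eq:old} in the literature. Adaptation to bandit structure is also studied in~\cite{zanette}, through one specific episodic algorithm, and in~\cite{zhang}, through a Bayesian test. Neither work concerns error exponents.

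The method of types for tests goes back to Hoeffding~\cite{hoeffding}, and was extended to Markov chains in~\cite{natarajan}; see also~\cite{dz}. It is applied to MDPs under stationary policies in~\cite{santi}. For a fixed policy with an irreducible chain, the upper bound on the error in Theorem~\ref{thm:exact} can be deduced from this theory. The matching lower bound does not follow from the large deviation principle, because the acceptance region shrinks to a set with empty interior and must be respected at every time. For independent samples, the exponents for testing a product null are the umlaut information~\cite{umlaut} when one marginal is known, and the tumula information~\cite{tumula} when neither is. Our rates $\kappa^\sharp$ and $\kappa$ are their counterparts for controlled chains.

Adaptive adversaries that choose distributions from a convex set are treated, without a state, in~\cite{bhlp,modak}. We borrow from~\cite{bhlp} the idea of turning a convex projection into a supermartingale. In~\cite{nv,degenne} it is the statistician who chooses the actions, in order to help the test. The closest recent work is that of Sethi et al.~\cite{sethi}, who find the optimal mean stopping time, as the level tends to zero, for composite hypotheses about an ergodic Markov chain. For a single stationary policy, Theorem~\ref{thm:opt}(c) is essentially their result. What is new in that part is the uniformity over adaptive learners.

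We proceed in four steps:
\begin{enumerate}[A),nosep]
\item \emph{exact rate:} compute the decay rate of the LR test for every $\Pi$ with a floor;
\item \emph{explicit bound:} bound this rate in terms of simple parameters, with optimal constants;
\item \emph{optimal orchestrator:} find the best rate of any test, and a test that attains it;
\item \emph{regret:} prove a finite-time bound, and use it to let exploration vanish.
\end{enumerate}

\section{Main results}\label{sec:results}
No irreducibility or aperiodicity is assumed unless it is stated.

\subsection*{Preliminaries}
The \textbf{influence} of the actions in state $s$ is $\theta_s=\max_{a,b}\frac12\|P_{sa}-P_{sb}\|_1$. Thus $\max_s\theta_s\ge\theta$. A state is \textbf{informative} if $\theta_s>0$. A \textbf{stationary pair} $(\mu,Q)$ consists of a stochastic $N\times N$ matrix $Q$, with rows $Q_s$, and a distribution $\mu$ with $\mu Q=\mu$. For $\Pi$ with a floor, define
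\begin{align}
\kappa(\Pi)&=\min_{(\mu,Q)}\ \min_{\pi\in\Pi}\ -\sum_s\mu(s)\ln\sum_a\pi_s(a)\,e^{-D(Q_s\|P_{sa})},\label{eq:kappa}\\
\kappa^\sharp(\Pi)&=\min_{(\mu,Q)}\ \min_{\pi\in\Pi}\ \sum_s\mu(s)\sum_a\pi_s(a)\,D(Q_s\|P_{sa}).\label{eq:sharp}
\end{align}
Jensen's inequality gives $\kappa\le\kappa^\sharp$. Taking $Q_s=P_{s1}$ shows that $\kappa$ is finite.

\subsection{Exact decay rate of the LR test}
For stationary policies $\pi$ and $\sigma$, let
\begin{equation}\label{eq:K}
K_{\pi\sigma}(s,j)=\prod_{a:\,\sigma_s(a)>0}\Big(\frac{\pi_s(a)P_{sa}(j)}{\sigma_s(a)}\Big)^{\sigma_s(a)},
\end{equation}
and write $\spr$ for the spectral radius.

\begin{theorem}\label{thm:exact}
Let $\Pi$ have floor $\eps$, and suppose that $\inf_tc_t>0$ and $c_t=o(t)$.
\begin{enumerate}[(a),nosep]
\item We have
\[
\lim_{T\to\infty}-\frac1T\ln\sup\nolimits_\Pi\P(L_T\le c_T)=\kappa(\Pi).
\]
In particular, $\kappa^*\ge\kappa(\Pi)$ for every $\Pi$-learner and every $T_0$.
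\item There are a stationary policy $\pi\in\Pi$ and a finite $T_1$ such that, under $\pi$ and for every $T_0\ge T_1$,
\[
\beta(T)\ge e^{-\kappa(\Pi)T-O(\sqrt T)},\qquad\text{and hence}\qquad\kappa^*=\kappa(\Pi).
\]
\item We have $e^{-\kappa(\Pi)}=\max_{\pi\in\Pi}\max_\sigma\spr(K_{\pi\sigma})$, where $\sigma$ ranges over all stationary policies.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{app:exact}. For $\Pi=\{\pi\}$, the theorem gives the exact value of the quantity bounded in~\eqref{eq:old}, once the burn-in is long enough. For $\Pi^\eps$, the minimum over $\pi_s$ in~\eqref{eq:kappa} is attained at a vertex of $\Delta_\eps$. So no learner has a worse rate than the worst of the $A^N$ stationary $\eps$-greedy policies.

\subsection{An explicit bound with optimal constants}
The test can fail because the actions appear to have little influence, or because the process stays away from the informative states. One drift condition measures both effects.

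\begin{definition}\label{def:adm}
A pair $(\Theta,H)$ with $\Theta>0$ and $H\ge0$ is \textbf{admissible} for $\Pi$ if some function $h$ from the states to $[0,H]$ satisfies
\begin{equation}\label{eq:drift}
\sum_{a,j}p(a)P_{sa}(j)h(j)\le h(s)-1+\frac{\theta_s^2}{\Theta}\qquad\text{for all $s$ and all }p\in\Pi_s .
\end{equation}
\end{definition}

Here $\Theta$ is a lower bound on the long-run average of $\theta_{S_t}^2$, and $H$ plays the role of a hitting time.

\begin{theorem}\label{thm:explicit}
Let $\Pi$ have floor $\eps$.
\begin{enumerate}[(a),nosep]
\item For every admissible pair $(\Theta,H)$,
\begin{equation}\label{eq:explicit}
\kappa(\Pi)\ \ge\ 1-e^{-\kappa(\Pi)}\ \ge\ \Big(\frac{A}{\eps\,\Theta}+H\Big)^{-1}.
\end{equation}
The bound becomes false if either term in the bracket is multiplied by a constant less than one.
\item If an informative state can be reached from every state, then some pair is admissible for $\Delta^N$, and so $\kappa(\Pi)>0$. Otherwise $\kappa(\Pi)=\kappa^\sharp(\Pi)=0$.
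\end{enumerate}
\end{theorem}

The proof is in Section~\ref{app:explicit}, and the examples showing sharpness are in Section~\ref{sec:extremal}. In the parameters of~\eqref{eq:old}, the bound reads as follows.

\begin{corollary}\label{cor:compare}
In the setting of~\eqref{eq:old}, let $\theta>0$ and $\tau_1<1$. Then, for every $T_0$,
\begin{equation}\label{eq:new}
\kappa^*\ \ge\ \frac{\sum_sw_\pi(s)\theta_s^2}{A/\eps+\max_s\theta_s^2/(1-\tau_1)}
\ \ge\ \underline w\,\Big(\frac{A}{\eps\theta^2}+\frac1{1-\tau_1}\Big)^{-1}.
\end{equation}
The last expression is at least $1152A^2/(\eps P_{\min}^2\underline w)$ times the right-hand side of~\eqref{eq:old}.
\end{corollary}

\begin{proof}
Let $\Theta=\sum_sw_\pi(s)\theta_s^2$. The function $g(s)=\theta_s^2/\Theta-1$ has mean zero under $w_\pi$. Hence the Poisson equation $P_\pi h-h=g$ has a solution with $\min h=0$. With $\osc=\max-\min$, we have $\osc(P_\pi h)\le\tau_1\osc(h)$, so
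\[
\max h\le\frac{\osc(g)}{1-\tau_1}\le\frac{\max_s\theta_s^2}{\Theta(1-\tau_1)}.
\]
Theorems~\ref{thm:exact}(a) and~\ref{thm:explicit}(a) give the first inequality. The second follows from $\Theta\ge\underline w\max_s\theta_s^2$ and $\max_s\theta_s\ge\theta$. Finally, the ratio of~\eqref{eq:old} to the last expression in~\eqref{eq:new} is at most
\[
\frac{\eps P_{\min}^2\underline w}{1152A^2}\Big(\frac1N+\frac{\eps\theta^2(1-\tau_1)}4\Big),
\]
and this bracket is less than one.
\end{proof}

When $\theta>0$ and $\tau_1=1$, the bound~\eqref{eq:old} is zero, whereas Theorem~\ref{thm:explicit}(b) still gives a positive rate.

\subsection{An optimal orchestrator}
An orchestrator tests repeatedly, so its level should hold over the whole run. For $\alpha\in(0,1)$, a \textbf{level-$\alpha$ rule} for $\Pi$ is an $(\F_t)$-stopping time $\zeta$ such that $\P(\zeta<\infty)\le\alpha$ for every uncontrolled MDP, every initial state and every $\Pi$-learner. Stopping means rejecting the null.

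The statistic $L_T$ equals zero if, by chance, only one action has been tried in each state. The LR test then accepts the null, although such a run is very unlikely under the null too. We therefore add a term that checks whether the promised exploration has taken place:
\[
L_T^\sharp=L_T+2\sum_sn_T(s)\min_{p\in\Pi_s}D(\widehat\sigma_s\|p).
\]
For $\Pi^\eps$, this needs only $\eps$ and the counts that are already stored. Put $d=N^2A$ and
\begin{equation}\label{eq:threshold}
c_t=2\ln(1/\alpha)+2(d+2)\ln(t+1).
\end{equation}
Let $\zeta_\alpha$ and $\zeta_\alpha^\sharp$ be the first times $t\ge1$ at which $L_t>c_t$ and $L_t^\sharp>c_t$, respectively.

\begin{theorem}\label{thm:opt}
Let $\Pi$ have floor $\eps$.
\begin{enumerate}[(a),nosep]
\item The rule $\zeta_\alpha^\sharp$ has level $\alpha$ for $\Pi$, and $\zeta_\alpha$ has level $\alpha$ for $\Delta^N$.
\item We have
\[
\lim_{T\to\infty}-\frac1T\ln\sup\nolimits_\Pi\P(\zeta^\sharp_\alpha>T)=\kappa^\sharp(\Pi).
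\]
There is a stationary $\pi\in\Pi$ under which every level-$\alpha$ rule $\zeta$, even one designed for the given MDP, satisfies $\limsup_T-\frac1T\ln\P(\zeta>T)\le\kappa^\sharp(\Pi)$.
\item Let the MDP be communicating and controlled. Then
\[
I_*=\min_{\pi\in\Pi}\sum_{s,a}w_\pi(s)\pi_s(a)\,D\big(P_{sa}\|P_\pi(s,\cdot)\big)
\]
is positive, and both $\sup_\Pi\E\zeta_\alpha$ and $\sup_\Pi\E\zeta_\alpha^\sharp$ equal $(1+o(1))\ln(1/\alpha)/I_*$ as $\alpha\to0$. No family of level-$\alpha$ rules achieves a constant smaller than $1/I_*$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{app:opt}. Thus one rule, which does not know the MDP, has both the best error exponent and the best first-order delay. Section~\ref{sec:extremal} gives an example with $\kappa<\kappa^\sharp=\infty$.

\subsection{Regret bound with vanishing exploration}
A constant exploration probability generally causes linear regret. The next result lets that probability decrease, and holds at every finite time.

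\begin{theorem}\label{thm:finite}
Let $(\Theta,H)$ be admissible for $\Pi$, which need not have a floor. Let $1\ge\eps_0\ge\eps_1\ge\dots>0$ be deterministic. Then every $\Pi$-learner with $p_t\in\Delta_{\eps_t}$ for all $t$ satisfies
\[
\P(L_T\le c)\le2^{N+1}\exp\Big\{\frac c4-\frac1{10}\sum_{t=0}^{T-1}\Big(\frac A{\eps_t\Theta}+H\Big)^{-1}\Big\}
\qquad\text{for all }T\ge1,\ c\ge0 .
\]
\end{theorem}

The proof is in Section~\ref{app:finite}. We do not claim that the numerical constants in this theorem are optimal.

Let the rewards $r(s,a)$ lie in $[0,1]$, and let $V_T(s)$ be the largest expected total reward over $T$ steps from $s$. We measure regret by $R(T)=\E V_T(S_0)-\E\sum_{t<T}r(S_t,A_t)$. Suppose that two algorithms are given:
\begin{itemize}[nosep]
\item a myopic algorithm $\A_0$, for which $\E\sum_t[\max_ar(s_t,a)-r(s_t,A_t)]\le R^0(T)$ on every fixed sequence $(s_t)$ of at most $T$ states; and
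\item an algorithm $\A_1$, whose regret in the environment at hand is at most $R^1(T)$ for every initial state and every horizon up to $T$.
\end{itemize}
We use a variant of RLAPSE that switches only once. At each time $t<\zeta_\alpha$, it takes a uniformly random action with probability $\eps_t$ and hides that round from $\A_0$. Otherwise it follows $\A_0$. At time $\zeta_\alpha$ it starts $\A_1$ afresh and follows it from then on.

\begin{corollary}\label{cor:regret}
Let $(\eps_t)$ be as in Theorem~\ref{thm:finite}.
\begin{enumerate}[(a),nosep]
\item In an uncontrolled MDP, $R(T)\le R^0(T)+\sum_{t<T}\eps_t+\alpha R^1(T)$.
\item In a communicating controlled MDP, $R(T)\le R^1(T)+\mathrm{diam}+\E\zeta_\alpha$, where $\mathrm{diam}$ is the maximum, over pairs of states, of the least expected travel time. If $\sum_{t<T}\eps_t/\ln T\to\infty$, then $\E\zeta_\alpha<\infty$.
\item If $\sum_{t<T}\eps_t=O(\ln T)$, then there are a communicating controlled MDP and a myopic $\A_0$ for which every level-$\alpha$ rule for $\Delta^N$, used in place of $\zeta_\alpha$, has infinite mean.
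\end{enumerate}
\end{corollary}

The proof is in Section~\ref{app:regret}. For example, $\eps_t=\ln(t+3)/(t+3)$ reduces the cost of exploration from order $\eps T$ to $O(\ln^2T)$. The overhead in each communicating controlled MDP is still an additive constant.

\section{Evaluation}\label{sec:eval}
The figures in this section are computed from the formulas above; no simulation is involved.

\subsection{Toy broker example}
The controlled toy example of~\cite{rlapse} has two suppliers with two prices each, so $N=4$ and $A=2$. The two prices move independently, and each changes with probability $0.5$. The one exception is that a high price of supplier~1 falls with probability $0.3$ when supplier~2 is chosen. The myopic choice is supplier~1 and $\eps=0.2$, so $\pi_s=(0.9,0.1)$.

Here $\theta=0.1$, $P_{\min}=0.15$, $\underline w=12/49$ and $\tau_1=0.02$. The right-hand side of~\eqref{eq:old} is about $1.46\cdot10^{-11}$.

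We have $\theta_s=0.2$ when the price of supplier~1 is high, and $\theta_s=0$ when it is low. Let $h$ be $0$ and $2$ in these two cases. The left-hand side of~\eqref{eq:drift} is then at most $0.96$ and exactly $1$, respectively. Hence $(\Theta,H)=(1/49,2)$ is admissible for all of $\Pi^\eps$, and~\eqref{eq:explicit} gives the bound $1/492$. In the other direction, $K_{\pi\pi}$ is the Kronecker product of a stochastic matrix with
\[
\frac12\begin{pmatrix}1&1\\0.6^{0.1}&1.4^{0.1}\end{pmatrix},
\]
whose spectral radius is $0.99602\ldots$ By Theorem~\ref{thm:exact}(c),
\[
\frac1{492}\le\kappa(\Pi^\eps)\le\kappa(\{\pi\})\le\frac1{250}.
\]

\subsection{Extremal MDPs}\label{sec:extremal}
We take $\Pi=\Pi^\eps$ in both examples.

\emph{(I) Deterministic transitions.} Let $N=2$. From either state, action $A$ leads to state~2 and every other action leads to state~1. The pair $(1,0)$ is admissible, so $1-e^{-\kappa}\ge\eps/A$. Taking $\mu$ and $Q_1$ concentrated at state~1 in~\eqref{eq:kappa} gives the reverse inequality. Thus the second inequality in~\eqref{eq:explicit} is an equality. No distribution is absolutely continuous with respect to both $P_{s1}$ and $P_{sA}$, so $\kappa^\sharp=\infty$.

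\emph{(II) Weak influence and a slow start.} Let $A\ge3$, $H>1$ and $0<\vartheta<1$, and call the states $0,1,2$. Under every action, state~0 leads to state~1 with probability $1/H$, and otherwise to itself. From states 1 and~2, the next state is 1 or~2. It is 1 with probability $(1+\vartheta)/2$ under action~1, $(1-\vartheta)/2$ under action~2, and $1/2$ under the other actions.

The function $h=H\mathbf 1_{\{0\}}$ shows that $(\vartheta^2,H)$ is admissible. In~\eqref{eq:kappa}, take first the chain that stays at $0$. Then take the uniform chain on $\{1,2\}$, with $\pi_s(1)=\pi_s(2)=\eps/A$. Together with~\eqref{eq:explicit}, these two choices give
\[
\Big(\frac A{\eps\vartheta^2}+H\Big)^{-1}\le1-e^{-\kappa}\le
\min\Big\{\frac1H,\ \frac{2\eps}A\big(1-\sqrt{1-\vartheta^2}\big)\Big\}.
\]
The outer expressions tend to zero, and their ratio tends to one, both as $\vartheta\to0$ with $H$ fixed and as $H\to\infty$ with $\vartheta$ fixed. So neither constant in~\eqref{eq:explicit} can be improved.

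\section{Conclusions}\label{sec:conc}
We have replaced the known lower bound on the decay rate of the LR orchestrator by the exact rate, and shown that adaptive learners are no worse than stationary ones. The explicit bound~\eqref{eq:explicit} shows that the time scale of the error is at most the time $A/(\eps\Theta)$ needed to gather evidence plus the time $H$ needed to reach it. Checking the exploration counts makes the test optimal, and slightly more than logarithmic exploration gives a finite mean detection time.

Two qualifications remain. The equality $\kappa^*=\kappa$ is proved for sufficiently long burn-in times, and for shorter ones we prove only $\kappa^*\ge\kappa$. The regret bound concerns an orchestrator that switches once, whereas that of~\cite{rlapse} may switch back.

\appendix
\section{Appendix}
\subsection{Types under an adaptive learner}\label{app:types}
Let $\nu$ be a distribution on triples $(s,a,j)$, with marginals $\nu(s)$ and $\nu(s,a)$. Write $\sigma^\nu_s$ for the law of $a$ given $s$, $Q^\nu_s$ for the law of $j$ given $s$, and $\nu_{sa}$ for the law of $j$ given $(s,a)$. Define
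\begin{gather*}
I(\nu)=\sum_{s,a}\nu(s,a)D(\nu_{sa}\|Q^\nu_s),\qquad
U(\nu)=\sum_s\nu(s)\min_{p\in\Pi_s}D(\sigma^\nu_s\|p),\\
J(\nu)=U(\nu)+\sum_{s,a}\nu(s,a)D(\nu_{sa}\|P_{sa}).
\end{gather*}
The \emph{type} $\widehat\nu_T=m_T/T$ takes at most $(T+1)^d$ values, and
\[
L_T=2T\,I(\widehat\nu_T),\qquad L_T^\sharp=2T\,(I+U)(\widehat\nu_T).
\]
The function $I$ is continuous, since it is a combination of entropies. If $\Pi$ has a floor, then $U$ is the minimum over the compact set $\Pi$ of a jointly continuous function. In that case $U$ is continuous and $J$ is lower semicontinuous. For any distributions $q_s$ on the states,
\begin{equation}\label{eq:pool}
\sum_{s,a}\nu(s,a)D(\nu_{sa}\|q_s)=I(\nu)+\sum_s\nu(s)D(Q_s^\nu\|q_s)\ge I(\nu).
\end{equation}

\begin{lemma}\label{lem:types}
For every $\Pi$, every $\Pi$-learner and every $\nu$, we have $\P(\widehat\nu_T=\nu)\le e^{-TJ(\nu)}$.
\end{lemma}

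\begin{proof}
Suppose first that $J(\nu)=\infty$. Then $\nu$ charges an impossible transition or, by convexity of $\Pi_s$, a pair $(s,a)$ with $p(a)=0$ for all $p\in\Pi_s$. In both cases the probability is zero.

Otherwise, for each $s$ with $\nu(s)>0$, let $\pi_s$ minimize $D(\sigma_s^\nu\|\cdot)$ over $\Pi_s$. The derivative at $\pi_s$ towards any $p\in\Pi_s$ is nonnegative, which means that
\[
\sum_{a:\,\sigma_s^\nu(a)>0}p(a)\frac{\sigma_s^\nu(a)}{\pi_s(a)}\le1 .
\]
On the support of $\nu$ put
\begin{equation}\label{eq:F}
F(s,a,j)=\frac{\sigma_s^\nu(a)\,\nu_{sa}(j)}{\pi_s(a)\,P_{sa}(j)},
\end{equation}
and put $F=0$ elsewhere. Then $\E[F(S_t,A_t,S_{t+1})\mid\F_t]\le1$. So $\prod_{t<T}F(S_t,A_t,S_{t+1})$ has mean at most one. This product equals $e^{TJ(\nu)}$ when $\widehat\nu_T=\nu$, and Markov's inequality gives the claim.
\end{proof}

Let $\B$ be the compact set of those $\nu$ whose $s$-marginal and $j$-marginal agree.

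\begin{lemma}\label{lem:upper}
Let $\Pi$ have a floor, let $G$ be continuous, and let $y_T\to y$. Then
\[
\liminf_{T\to\infty}-\frac1T\ln\sup\nolimits_\Pi\P\big(G(\widehat\nu_T)\le y_T\big)\ge\min\{J(\nu):\nu\in\B,\ G(\nu)\le y\}.
\]
\end{lemma}

\begin{proof}
Let $\nu^T$ minimize $J$ among the types of paths of length $T$ that satisfy $G\le y_T$. If there is no such type, the probability is zero. By Lemma~\ref{lem:types}, the probability is at most $(T+1)^de^{-TJ(\nu^T)}$ for every learner. The two state marginals of $\nu^T$ differ by at most $1/T$ in each coordinate. Hence every limit point of $(\nu^T)$ lies in $\B$ and satisfies $G\le y$. Compactness and lower semicontinuity finish the proof.
\end{proof}

We have $\nu\in\B$ and $I(\nu)=0$ exactly when
\begin{equation}\label{eq:product}
\nu(s,a,j)=\mu(s)\,\sigma_s(a)\,Q_s(j)
\end{equation}
for a stationary pair $(\mu,Q)$ and a stationary policy $\sigma$. In that case
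\begin{equation}\label{eq:Jproduct}
J(\nu)=\sum_s\mu(s)\Big[\min_{p\in\Pi_s}D(\sigma_s\|p)+\sum_a\sigma_s(a)D(Q_s\|P_{sa})\Big].
\end{equation}
The Gibbs variational formula states that, for $z_a\in[0,\infty]$,
\begin{equation}\label{eq:gibbs}
\min_{p'\in\Delta}\Big\{D(p'\|p)+\sum_ap'(a)z_a\Big\}=-\ln\sum_ap(a)e^{-z_a}.
\end{equation}
Also, $U(\nu)=0$ exactly when $\sigma_s\in\Pi_s$ on the support of $\mu$. Therefore
\begin{equation}\label{eq:identify}
\kappa(\Pi)=\min_{\nu\in\B,\ I(\nu)=0}J(\nu),\qquad
\kappa^\sharp(\Pi)=\min_{\nu\in\B,\ (I+U)(\nu)=0}J(\nu).
\end{equation}
In particular, the minima in~\eqref{eq:kappa} and~\eqref{eq:sharp} are attained.

\subsection{Proof of Theorem~\ref{thm:exact}}\label{app:exact}
Lemma~\ref{lem:upper} with $G=I$ and $y_T=c_T/(2T)$, together with~\eqref{eq:identify}, shows that the lower limit in (a) is at least $\kappa(\Pi)$. The rest of (a) follows from (b).

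\paragraph{A change of measure.}
Let $\nu$, of the form~\eqref{eq:product}, attain the first minimum in~\eqref{eq:identify}. The expression~\eqref{eq:Jproduct} is linear in $\mu$, and $\mu$ is a mixture of the stationary laws of closed irreducible classes of $Q$. We may therefore assume that the support of $\mu$ is one such class $C$. Fix $x\in C$. Let $\pi\in\Pi$ attain the inner minima in~\eqref{eq:Jproduct} for $s\in C$, and let $\P$ be the law under $\pi$.

Let $\Q$ be the law of the process that starts at $x$, follows $\sigma$, and moves according to $Q$ whatever the action. Take $F$ from~\eqref{eq:F}. On the support of $\nu$, $|\ln F|$ is bounded by some finite $B$, and $\sum\nu\ln F=J(\nu)$. A path of length $T$ with positive $\Q$-probability satisfies
\[
\P(\text{path})=\varpi(x)\,\Q(\text{path})\exp\Big(-\sum m_T\ln F\Big).
\]
Write $\|\cdot\|$ for the $1$-norm. If $\|m_T-T\nu\|\le y$ on an event $\Omega\in\F_T$, it follows that
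\begin{equation}\label{eq:com}
\P(\Omega)\ge\varpi(x)\,\Q(\Omega)\,e^{-TJ(\nu)-By}.
\end{equation}
It remains to show that, under $\Q$, the test accepts at all times with a probability that is only polynomially small.

\begin{lemma}\label{lem:tube}
For every $\delta>0$ there are an integer $k_0\ge1$ and a number $b\in(0,1)$ such that, for all $T\ge k_0$,
\[
\Q\big(\|m_t-t\nu\|\le\delta\sqrt t\ \text{ for all }k_0\le t\le T\big)\ge b^{\,2+\log_2T}.
\]
\end{lemma}

\noindent\emph{Proof of Theorem~\ref{thm:exact}(b).}
Let $\nu_{\min}$ be the least positive entry of $\nu$. Under $\Q$, the type $\widehat\nu_t$ is supported inside the support of $\nu$. Use~\eqref{eq:pool} with $q_s=Q_s$, then the chain rule, and then the bound $D\le\chi^2$. This gives
\[
L_t\le2t\,D(\widehat\nu_t\|\nu)\le\frac{2\|m_t-t\nu\|^2}{t\,\nu_{\min}} .
\]
Choose $\delta$ with $2\delta^2/\nu_{\min}\le\inf_tc_t$, and put $T_1=k_0$. On the event of Lemma~\ref{lem:tube}, $\Q$-almost surely, $L_t\le c_t$ for all $T_1\le t\le T$. For $T_0\ge T_1$, inequality~\eqref{eq:com} now gives
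\[
\beta(T)\ge\varpi(x)\,b^{\,2+\log_2T}\,e^{-\kappa(\Pi)T-B\delta\sqrt T}.
\]
This proves (b).

\begin{proof}[Proof of Lemma~\ref{lem:tube}]
Cut the path into excursions from $x$. These are independent and identically distributed. Let $\ell_i\ge1$ be the length of the $i$-th excursion and $\xi_i$ its vector of transition counts. The lengths have exponential tails, and $\E_\Q\xi_i=\nu\,\E_\Q\ell_i$ by the cycle formula for the stationary law. So $W_k=\sum_{i\le k}(\xi_i-\ell_i\nu)$ is a centered random walk with finite variance. It lives in the linear span $\mathcal V$ of the possible values of $W_1$, and its covariance is nondegenerate on $\mathcal V$.

Put $\eta=\delta/4$. For $z\in\mathcal V$, let $\Omega(k,z)$ be the event
\[
\max_{i\le k}\Big\|W_i+\frac ikz\Big\|<\eta\sqrt k\qquad\text{and}\qquad\max_{i\le k}\ell_i\le\eta\sqrt k .
\]
We claim that there are $k_0$ and $b>0$ such that $\Q(\Omega(k,z))\ge b$ whenever $k\ge k_0$ and $\|z\|\le\eta\sqrt k$.

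If not, these probabilities tend to zero along a sequence with $k\to\infty$ and $z/\sqrt k\to z_\infty\in\mathcal V$. The second condition fails with probability at most $k\,\Q(\ell_1>\eta\sqrt k)$, which tends to zero. By Donsker's theorem and the portmanteau theorem~\cite{billingsley}, the probability of the first condition has lower limit at least
\[
\Pr\Big(\sup_{0\le u\le1}\|Z_u+uz_\infty\|<\eta\Big),
\]
where $Z$ is a nondegenerate Brownian motion in $\mathcal V$. This is positive, because Wiener measure charges every uniform neighborhood of a continuous path that starts at zero. (If $\mathcal V=\{0\}$, it equals one.) This contradiction proves the claim.

Require $\Omega(k_0,0)$ of the first $k_0$ excursions. Then, for $k=k_0,2k_0,4k_0,\dots$, require $\Omega(k,W_k)$ of the walk formed by excursions $k+1,\dots,2k$. Inductively $\|W_k\|\le\eta\sqrt k$ at the start of each block, because the requirement forces $\|W_{2k}\|<\eta\sqrt k$. So each requirement has conditional probability at least $b$. At most $2+\log_2T$ blocks cover the first $T$ excursions. If all of them succeed, then for every $i\le T$,
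\[
\|W_i\|\le2\eta\sqrt{\max(i,k_0)},\qquad \ell_i\le\eta\sqrt{\max(i,k_0)} .
\]
The $t$-th transition belongs to an excursion with index $i\le t$. For $k_0\le t\le T$ we conclude that $\|m_t-t\nu\|\le\|W_{i-1}\|+2\ell_i\le4\eta\sqrt t=\delta\sqrt t$.
\end{proof}

\noindent\emph{Proof of Theorem~\ref{thm:exact}(c).}
By~\eqref{eq:K}, every distribution $q$ on the states satisfies
\begin{equation}\label{eq:Kid}
D(\sigma_s\|\pi_s)+\sum_a\sigma_s(a)D(q\|P_{sa})=\sum_jq(j)\ln\frac{q(j)}{K_{\pi\sigma}(s,j)} .
\end{equation}
In view of~\eqref{eq:Jproduct} and~\eqref{eq:identify}, it is enough to apply the Donsker--Varadhan formula for a nonnegative matrix $K$:
\[
-\ln\spr(K)=\min_{(\mu,Q)}\sum_{s,j}\mu(s)Q_s(j)\ln\frac{Q_s(j)}{K(s,j)} .
\]
We recall its proof, since $K$ may be reducible. By stationarity, the sum does not change if $K(s,j)$ is replaced by $K(s,j)v(j)/v(s)$ for a positive vector $v$. For $\lambda>\spr(K)$, the vector $v=\sum_{n\ge0}\lambda^{-n}K^n\mathbf 1$ satisfies $Kv\le\lambda v$. Jensen's inequality then shows that the sum is at least $-\ln\lambda$. If $\spr(K)>0$, equality is attained on an irreducible diagonal block of $K$ with the same spectral radius. There we take $Q_s(j)=K(s,j)v(j)/(\spr(K)v(s))$, where $v$ is the right Perron vector of the block. \qed

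\subsection{Proof of Theorem~\ref{thm:explicit}}\label{app:explicit}
The main point is that $K_{\pi\sigma}$ describes the true chain $P_\pi$, killed in state $s$ with probability at least $\eps\theta_s^2/A$. The proof uses a three-distribution variant of the argument of Bretagnolle and Huber~\cite{bh}.

\begin{lemma}\label{lem:kill}
Let $\pi\in\Pi^\eps$, let $\sigma$ be any stationary policy, and put $K=K_{\pi\sigma}$. Then $K\le P_\pi$ entrywise, and $\sum_jK(s,j)\le1-\eps\theta_s^2/A$ for all $s$.
\end{lemma}

\begin{proof}
The first claim is the weighted inequality of arithmetic and geometric means, applied to~\eqref{eq:K}. For the second, put $k_s=\sum_jK(s,j)$. We may assume that $k_s>0$ and $\theta_s>0$. Let $q=K(s,\cdot)/k_s$ and $x_a=e^{-D(q\|P_{sa})}\in[0,1]$. The right-hand side of~\eqref{eq:Kid} equals $-\ln k_s$, so~\eqref{eq:gibbs} gives $k_s\le\sum_a\pi_s(a)x_a$.

Let $a\ne b$ attain $\theta_s$. By Jensen's inequality and then the Cauchy--Schwarz inequality,
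\begin{align*}
x_ax_b&=\exp\Big(2\sum_jq(j)\ln\frac{\sqrt{P_{sa}(j)P_{sb}(j)}}{q(j)}\Big)
\le\Big(\sum_j\sqrt{P_{sa}(j)P_{sb}(j)}\Big)^2\\
&\le\sum_j\min\{P_{sa}(j),P_{sb}(j)\}\cdot\sum_j\max\{P_{sa}(j),P_{sb}(j)\}=(1-\theta_s)(1+\theta_s).
\end{align*}
Since $(1-x_a)(1-x_b)\ge0$, we get $(1-x_a)+(1-x_b)\ge1-x_ax_b\ge\theta_s^2$. Therefore
\[
1-k_s\ge\sum_{a'}\pi_s(a')(1-x_{a'})\ge\frac{\eps\theta_s^2}A.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
(a) Put $u=A/(\eps\Theta)$ and $v=u+h$, a positive vector. For $\pi\in\Pi$ and any $\sigma$, Lemma~\ref{lem:kill} and~\eqref{eq:drift} give
\[
(K_{\pi\sigma}v)(s)\le u\Big(1-\frac{\eps\theta_s^2}A\Big)+(P_\pi h)(s)\le v(s)-1\le\Big(1-\frac1{u+H}\Big)v(s).
\]
Hence $\spr(K_{\pi\sigma})\le1-1/(u+H)$, and~\eqref{eq:explicit} follows from Theorem~\ref{thm:exact}(c). Example~(II) of Section~\ref{sec:extremal} proves sharpness.

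(b) Let $\mathcal I$ be the set of informative states, and suppose that it can be reached from every state. Outside $\mathcal I$ the transitions do not depend on the action. So the expected hitting time $h(s)$ of $\mathcal I$ is finite and the same for all learners, with $h=0$ on $\mathcal I$. Put $H=\max h$ and $\Theta=\min_{s\in\mathcal I}\theta_s^2/(1+H)$. Outside $\mathcal I$, condition~\eqref{eq:drift} holds with equality for all $p\in\Delta$. On $\mathcal I$, its left-hand side is at most $H$ and its right-hand side is at least $H$.

Otherwise, the states from which $\mathcal I$ cannot be reached form a nonempty closed set on which actions have no effect. Take $Q_s=P_{s1}$ and a stationary $\mu$ supported on this set. Then~\eqref{eq:sharp} vanishes, and so does $\kappa$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:opt}}\label{app:opt}
(a) In an uncontrolled MDP, \eqref{eq:pool} gives $J\ge I+U$. By Lemma~\ref{lem:types} and~\eqref{eq:threshold},
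\[
\P(L_t^\sharp>c_t)\le(t+1)^de^{-c_t/2}=\alpha(t+1)^{-2}.
\]
The sum over $t\ge1$ is less than $\alpha$. This argument does not use the floor. For $\Delta^N$ we have $U=0$ and $L^\sharp=L$, which gives the claim about $\zeta_\alpha$.

\medskip\noindent
(b) We have $\P(\zeta_\alpha^\sharp>T)\le\P(L_T^\sharp\le c_T)$. Lemma~\ref{lem:upper} with $G=I+U$, together with~\eqref{eq:identify}, shows that the lower limit is at least $\kappa^\sharp$.

For the converse we may assume that $\kappa^\sharp<\infty$. Carry out the change of measure of Section~\ref{app:exact} with a minimizer $\nu$ of the second problem in~\eqref{eq:identify}. Now $\sigma=\pi$ on $C$. So $\Q$ is the law of the $\Pi$-learner $\pi$ in an uncontrolled MDP started at $x$, and $\Q(\zeta>T)\ge1-\alpha$ for every level-$\alpha$ rule $\zeta$. For each $\delta>0$, the ergodic theorem gives $\Q(\|m_T-T\nu\|\le\delta T)\to1$. By~\eqref{eq:com},
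\[
\P(\zeta>T)\ge\varpi(x)\,(1-\alpha-o(1))\,e^{-(\kappa^\sharp+B\delta)T}.
\]
Let $\delta\to0$. By (a), this bound applies in particular to $\zeta_\alpha^\sharp$.

\medskip\noindent
(c) Because of the floor, $P_\pi$ is irreducible for every $\pi\in\Pi$. The zeros of $J$ in $\B$ are therefore exactly the measures $w_\pi(s)\pi_s(a)P_{sa}(j)$ with $\pi\in\Pi$. So $I_*$ is the minimum of $I$ over this compact set. It is positive, because these measures charge every pair $(s,a)$ and the MDP is controlled.

Fix $0<y<I_*$. Then $J$ has a positive minimum on $\{\nu\in\B:I(\nu)\le y\}$. By Lemma~\ref{lem:upper}, the sum $C_y=\sum_{T\ge1}\sup_\Pi\P(L_T\le2yT)$ is finite, and it does not depend on $\alpha$. For every $\Pi$-learner,
\[
\E\zeta_\alpha^\sharp\le\E\zeta_\alpha\le1+\#\{T\ge1:c_T>2yT\}+C_y=(1+o(1))\frac{\ln(1/\alpha)}y .
\]
Letting $y\uparrow I_*$ gives the upper bound.

For the lower bound, run a policy $\pi$ that attains $I_*$. Let $\Lambda_T$ be the log-likelihood ratio of the true MDP against the uncontrolled MDP with transition matrix $P_\pi$. By the ergodic theorem, $\Lambda_T/T\to I_*$ almost surely under $\P$. For $y>I_*$ and any level-$\alpha$ rule $\zeta$, a change of measure gives
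\[
\P(\zeta\le T)\le\alpha e^{yT}+\P(\Lambda_T>yT).
\]
Take $T=\lfloor(1-\delta)\ln(1/\alpha)/y\rfloor$ with $0<\delta<1$. The right-hand side tends to zero as $\alpha\to0$, so $\E\zeta\ge(1-o(1))T$. Finally, let $\delta\downarrow0$ and $y\downarrow I_*$. \qed

\subsection{Proof of Theorem~\ref{thm:finite}}\label{app:finite}
For each $s$, choose actions $a_s^+,a_s^-$ and complementary sets of states $E_s^+,E_s^-$ with
\[
P_{sa_s^+}(E_s^+)+P_{sa_s^-}(E_s^-)=1+\theta_s .
\]
In each visited state we have $\widehat Q_s(E_s^+)+\widehat Q_s(E_s^-)=1$. Hence at least one of the two choices $(a_s,E_s)=(a_s^\pm,E_s^\pm)$ satisfies
\begin{equation}\label{eq:sign}
P_{sa_s}(E_s)-\widehat Q_s(E_s)\ge\theta_s/2 .
\end{equation}
Fix one of the $2^N$ deterministic choices of signs. Let $\Omega$ be the event that $L_T\le c$ and that~\eqref{eq:sign} holds whenever $n_T(s)>0$. By a union bound, it suffices to show that
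\[
\P(\Omega)\le2\exp\Big(\frac c4-\frac1{10}\sum_{t<T}\gamma_t\Big),\qquad\text{where }\gamma_t=\Big(\frac A{\eps_t\Theta}+H\Big)^{-1}.
\]

\emph{Step 1: reduction to visit counts.} Define
\[
X_t=\frac14\sum_s\theta_s^2\,n_t(s,a_s),\qquad
M=\exp\Big(-\sum_sn_T(s,a_s)\Big[\theta_s\big(\widehat P_{sa_s}(E_s)-P_{sa_s}(E_s)\big)+\frac{\theta_s^2}8\Big]\Big).
\]
Each visit to a pair $(s,a_s)$ contributes to $M$ the factor
\[
\exp\big(-\theta_s(\mathbf 1\{S_{t+1}\in E_s\}-P_{sa_s}(E_s))-\theta_s^2/8\big).
\]
By Hoeffding's lemma this factor has conditional mean at most one, so $\E M\le1$.

Put $z_s=\widehat P_{sa_s}(E_s)-\widehat Q_s(E_s)$. Pinsker's inequality gives
\[
D(\widehat P_{sa_s}\|\widehat Q_s)\ge2z_s^2\ge\theta_sz_s-\theta_s^2/8.
\]
On $\Omega$, \eqref{eq:L} and~\eqref{eq:sign} therefore imply that
\[
\frac c2\ge\sum_sn_T(s,a_s)\Big[\theta_s\big(\widehat P_{sa_s}(E_s)-P_{sa_s}(E_s)\big)+\frac{3\theta_s^2}8\Big]=-\ln M+X_T .
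\]
So $\mathbf 1_\Omega\le e^{c/4}(Me^{-X_T})^{1/2}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\P(\Omega)\le e^{c/4}\big(\E e^{-X_T}\big)^{1/2}.
\end{equation}

\emph{Step 2: the visit counts.} Since $\theta_s\le1$, we have $1-e^{-\theta_s^2/4}\ge\theta_s^2/(4+\theta_s^2)\ge\theta_s^2/5$. Let $u_t=5A/(\eps_t\Theta)+4H$. This sequence is nondecreasing, and $u_t+H=5/\gamma_t$. On $\{S_t=s\}$, the bound $p_t(a_s)\ge\eps_t/A$ and~\eqref{eq:drift} give
\begin{align*}
\E\big[e^{-(X_{t+1}-X_t)}(u_t+h(S_{t+1}))\mid\F_t\big]
&\le u_t\Big(1-\frac{\eps_t\theta_s^2}{5A}\Big)+h(s)-1+\frac{\theta_s^2}\Theta\\
&\le u_t+h(s)-1\le\Big(1-\frac{\gamma_t}5\Big)(u_t+h(s)).
\end{align*}
Divide by $u_t$ and use $u_{t+1}\ge u_t$. It follows that $Y_t=e^{-X_t}(1+h(S_t)/u_t)$ satisfies $\E Y_{t+1}\le e^{-\gamma_t/5}\E Y_t$. Since $Y_0\le5/4$,
\[
\E e^{-X_T}\le\E Y_T\le\frac54\exp\Big(-\frac15\sum_{t<T}\gamma_t\Big).
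\]
Substituting this in~\eqref{eq:cs} completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:regret}}\label{app:regret}
Up to time $\zeta_\alpha$, the orchestrator agrees with the learner that mixes $\A_0$ with exploration forever. That learner satisfies $p_t\in\Delta_{\eps_t}$ for all $t$.

\medskip\noindent
(a) In an uncontrolled MDP, $R(T)$ is the expected sum of the nonnegative gaps $\max_ar(S_t,a)-r(S_t,A_t)$. The states and the exploration times can be drawn in advance, independently of $\A_0$. Conditionally on them, $\A_0$ sees a fixed sequence of states. So the learner that never switches has regret at most $R^0(T)+\sum_{t<T}\eps_t$. This also bounds the contribution of the rounds before $\zeta_\alpha$. By the Markov property and Theorem~\ref{thm:opt}(a), the later rounds contribute at most $\P(\zeta_\alpha<T)R^1(T)\le\alpha R^1(T)$.

\medskip\noindent
(b) Rewards lie in $[0,1]$, so $V_n(s)\le k+V_{n-k}(s)$ for $0\le k\le n$. Traveling from $s'$ to $s$ and then acting optimally shows that $V_n(s)\le\mathrm{diam}+V_n(s')$. With $\zeta=\min(\zeta_\alpha,T)$, we obtain
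\[
V_T(S_0)\le\zeta+\mathrm{diam}+V_{T-\zeta}(S_\zeta).
\]
The expected reward collected from time $\zeta$ onwards is at least $\E V_{T-\zeta}(S_\zeta)-R^1(T)$. This proves the regret bound.

By Theorem~\ref{thm:explicit}(b), some pair $(\Theta,H)$ is admissible for $\Delta^N$. Theorem~\ref{thm:finite} with $c=c_T$, together with $\eps_t\le1$, gives
\[
\P(\zeta_\alpha>T)\le\frac{2^{N+1}(T+1)^{1+d/2}}{\sqrt\alpha}\exp\Big(-\frac{\sum_{t<T}\eps_t}{10\,(A/\Theta+H)}\Big).
\]
This is summable in $T$ if $\sum_{t<T}\eps_t/\ln T\to\infty$.

\medskip\noindent
(c) We use a change of measure in the style of Lai and Robbins~\cite{lr}. Suppose that $\sum_{t<T}\eps_t\le C_0\ln T$ for $T\ge2$. Take two states, give action~1 the largest reward in both, and let $\A_0$ always play it. Let $\Q$ be the law of the never-switching learner when all transitions are uniform. Let $\P$ be its law when action~2 instead leads to a distribution $P'$ with $0<D(\text{uniform}\|P')\le(1-\alpha)/C_0$. This second MDP is communicating and controlled.

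Action~2 is played only in exploration rounds. By the chain rule, the relative entropy of $\Q$ with respect to $\P$ on $\F_T$ is at most $(1-\alpha)\ln T$. Every level-$\alpha$ rule has $\Q(\zeta>T)\ge1-\alpha$. The data processing inequality for the event $\{\zeta>T\}$ gives
\[
(1-\alpha)\ln\frac1{\P(\zeta>T)}-\ln2\le(1-\alpha)\ln T .
\]
Hence $\P(\zeta>T)\ge2^{-1/(1-\alpha)}/T$ for all $T\ge2$, and $\E\zeta=\infty$. \qed

\end{document}
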